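\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\tQ}{\widetilde{\mathbf{Q}}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bn}{\mathbf{n}}
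\newcommand{\be}{\mathbf{e}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bone}{\mathbf{1}}

\begin{document}

\title{Volatility modeling in a responsive environment:\\ Integral tests for stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Markov switching COGARCH model with finitely many regimes and shocks at regime switches. The rates of the possible switches may be any measurable functions of the current volatility that are bounded away from zero and infinity. Without moment assumptions, we give an integral condition on the jump measures that is necessary for stationarity. It is also sufficient if the downward shocks have infinite logarithmic mean. For rates that are constant at high volatility we obtain an explicit necessary and sufficient condition, which contains the sufficient condition of Behme (2024). In the critical case, where the mean contraction rate tends to zero at high volatility, we prove an exact integral test and two-sided tail bounds, assuming a moment of some positive order and slowly changing rates. The rates need not converge, and the test contains a line integral along their path. This term can make the volatility stationary although no model with frozen rates is. For the switching Barndorff-Nielsen--Shephard model with non-zero L\'evy noise, one integral test decides stationarity for all rates of the above kind.
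\end{abstract}

\section{Introduction}

Two standard continuous-time models for a volatility with jumps are the COGARCH process of Kl\"uppelberg, Lindner and Maller \cite{KLM} and the model of Barndorff-Nielsen and Shephard \cite{BNS}. Behme \cite{B} lets the parameters of both depend on a finite Markov chain $J$, which describes the state of the market. In her Markov switching COGARCH (MSCOGARCH) model, the squared volatility $V$ and the log price $G$ satisfy
\begin{equation}\label{eq-model}
\begin{aligned}
\dd V_t&=\big(\beta(J_t)+V_{t}\log\delta(J_t)\big)\dd t+V_{t-}\frac{\lambda(J_t)}{\delta(J_t)}\dd[L,L]^d_t,\\
\dd G_t&=\sqrt{V_{t-}}\dd L_t
\end{aligned}
\end{equation}
between the jumps of $J$. Here $L$ is a L\'evy process and $[L,L]^d$ is the sum of its squared jumps. A switch from regime $i$ to regime $j$ moves $V$ from $v$ to $e^{-x}(v+y)$, where the shock $(x,y)$ has a law $F^{ij}$ on $\RR\times\RR_+$. By \cite[Thm.~3.5]{B}, $V$ has a stationary version if $J$ is independent of $L$, a mean contraction rate $\kappa_\xi$ is positive, and the largest discounted shock in a cycle of $J$ has a logarithmic moment.

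For an autonomous chain $J$ more is known. Behme and Sideris \cite[Thm.~3.3]{BS2} reduce stationarity to the convergence of an exponential functional. They characterize this convergence in \cite[Thm.~4.1]{BS1}, building on work of Alsmeyer and Buckmann \cite{AB}, Goldie and Maller \cite{GM}, and Erickson and Maller \cite{EM}. Their criteria involve the laws of functionals of a whole cycle of $J$, which are rarely available. Pareto tails of the stationary law have been obtained by Alsmeyer and Behme \cite{AlB}. All these works use that $V_t$ is an affine function of $V_0$.

In this article the market may respond to the volatility: a switch from $i$ to $j$ occurs at a rate $q_{ij}(V_{t-})$. Then $J$ is in general neither Markov nor independent of $L$, and the affine structure is lost. For switching diffusions and jump diffusions with such rates, criteria of Lyapunov type are given e.g.\ in \cite{CCTY,Cheng,Shao}. Our aim is to find conditions on the model parameters that are both necessary and sufficient. Throughout, the rates of the possible switches are bounded away from $0$ and $\infty$.

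Theorem \ref{thm-main} needs no moments and no regularity of the rates. It gives an integral condition that is always necessary, and that is sufficient whenever $x^+$ has infinite mean under some $F^{ij}$. When all means are finite, it gives conditions in terms of the contraction rate $\kappa$. If the rates are constant for large $v$, and hence in the setting of \cite{B}, this decides stationarity in every case (Corollary \ref{cor-const}). Our sufficient conditions also yield uniqueness of the stationary law and convergence in total variation.

Theorem \ref{thm-crit} treats the critical case, in which the contraction rate of the model frozen at level $v$ tends to $0$ as $v\to\infty$. Under a small moment condition and for slowly changing rates, it gives an exact integral test and the order of the stationary tail. On a logarithmic scale this is a problem of Lamperti's type \cite{Lam}. The closest results we know concern discrete-time chains on a half strip \cite{GW,LW}; in \cite{LW} the transition probabilities at level $u$ have the form $q_{ij}+\gamma_{ij}/u+o(1/u)$. Chains without regimes are studied in depth by Denisov, Korshunov and Wachtel \cite{DKW}. From them we take the idea of using the test functions of a diffusion and absorbing errors in an integrable change of their exponent. In our result the rates may converge arbitrarily slowly, or not at all. In the latter case an additional term enters the test, and we show by example that it can decide the outcome.

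Section \ref{S-pre} collects the tools that are common to both models. Section \ref{S-cog} is devoted to the COGARCH model and Section \ref{S-bns} to the Barndorff-Nielsen--Shephard (BNS) model. Section \ref{S-end} describes the cases that remain open.

\section{Preliminaries}\label{S-pre}

\subsection{Affine jump processes with feedback switching}

Let $S=\{1,\dots,N\}$, and let $E$ be a set of pairs $(i,j)$, $i\ne j$, that makes $S$ a strongly connected directed graph. If $N=1$, then $E=\emptyset$. Put $E^\circ=E\cup\{(i,i):i\in S\}$. Fix $0<q_*\le q^*<\infty$. Let $\cQ$ be the compact convex set of intensity matrices $\bQ=(q_{ij})$ with $q_{ij}\in[q_*,q^*]$ on $E$ and all other off-diagonal entries zero. We write $\bpi=\bpi(\bQ)$ for the stationary law of $\bQ$, and set $r_{ij}=q_{ij}$ for $i\neq j$ and $r_{ii}=1$. A \emph{switching rule} is a Borel map $v\mapsto\bQ(v)$ from $\RR_+=[0,\infty)$ to $\cQ$.

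We are given constants $b_i\ge0$ and $d_i>0$, probability measures $F^{ij}$ on $\RR\times\RR_+$ for $(i,j)\in E$, and measures $F^{ii}$, not all zero, with $\int((|x|+y)\wedge1)\dd F^{ii}<\infty$. One of the following is assumed.
\begin{itemize}
\item[(C)] All $b_i>0$, and all $F^{ii}$ are concentrated on $(-\infty,0)\times\{0\}$.
\item[(B)] All $b_i=0$, all $F^{ii}$ are concentrated on $\{0\}\times(0,\infty)$, and all $F^{ij}$ on $\RR_+^2$.
\end{itemize}
The process $(V,J)$ is built from Poisson random measures $N^{ij}$, $(i,j)\in E^\circ$, with jointly stationary and independent increments. The measure $N^{ii}$ has points $(t,x,y)$ and intensity $\mathrm{d}t\otimes F^{ii}$. While $J=i$, the process $V$ moves with velocity $b_i-d_iV$ and jumps from $v$ to $e^{-x}(v+y)$ at the points of $N^{ii}$.

For $(i,j)\in E$, the measure $N^{ij}$ is independent of all the others and has intensity $q^*\mathrm{d}t\otimes F^{ij}$. Its points are called \emph{proposals}, and each carries an independent uniform label in $[0,q^*]$. A proposal is accepted if $J_{t-}=i$ and its label is at most $q_{ij}(V_{t-})$. In that case $J_t=j$ and $V_t=e^{-x}(V_{t-}+y)$. Bounded time intervals contain finitely many proposals, so this defines a non-explosive c\`adl\`ag strong Markov process.

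We call a proposal \emph{forced} if its label is at most $q_*$. Given a path in the graph, with positive probability the proposals in a given time interval are exactly forced proposals along this path, in the right order. This event is independent of the shocks $(x,y)$ and of the $N^{ii}$. We refer to it as \emph{guiding} $J$ along the path.

\subsection{The logarithmic scale}

Put $X_t=\log(1+V_t)$ and $Z_t=(X_t,J_t)$, and let $(P_t)$ be the semigroup of $Z$. A point $(x,y)$ moves $X$ from $u$ to $u+\Delta_u$, where
\begin{equation}\label{eq-Delta}
e^{\Delta_u}=(1-e^{-u})e^{-x}+e^{-u}(1+ye^{-x}).
\end{equation}
With
\[
W=W(x,y):=x^-+\log(1+ye^{-x}),\qquad \omega:=x^++W,
\]
it follows that
\begin{equation}\label{eq-jump}
-x^+\le\Delta_u\le W,\qquad \lim_{u\to\infty}\Delta_u=-x,\qquad u+\Delta_u\le(u-x^+)^++W+\log2 .
\end{equation}
The last bound holds because $e^{u+\Delta_u}\le(1+e^{u-x})(1+ye^{-x})$. The velocity of $X$ in regime $i$ lies in $[-d_i,b_i]$. Hence, for $s\le t$,
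\begin{equation}\label{eq-sandwich}
\begin{gathered}
-(D_t-D_s)\le X_t-X_s\le\Gamma_t-\Gamma_s,\\
D_t:=t\max_i d_i+\sum x^+,\qquad \Gamma_t:=t\max_i b_i+\sum W,
\end{gathered}
\end{equation}
where the sums run over all points of all $N^{ij}$ up to time $t$, accepted or not. The processes $D$ and $\Gamma$ are finite and do not depend on $Z_0$.

The generator of $Z$ is
\[
\cA f(u,i)=\big((b_i+d_i)e^{-u}-d_i\big)f'(u,i)+\sum_j r_{ij}(e^u-1)\int\big(f(u+\Delta_u,j)-f(u,i)\big)\dd F^{ij}.
\]
We apply it to functions that are $C^1$ in $u$ and for which the integrals of the absolute increments are locally bounded. For these, $f(Z_t)-\int_0^t\cA f(Z_s)\dd s$ is a local martingale.

\subsection{Notations}

We write $B_R=[0,R]\times S$ and $\tau_R=\inf\{t\ge0:Z_t\in B_R\}$. For a function $w\ge0$ on $\RR_+$ and a law $\mu$ on $\RR_+\times S$, put
\[
T^w_R(z)=\EE_z\int_0^{\tau_R}w(X_t)\dd t,\qquad \mu(w)=\int w(u)\,\mu(\mathrm{d}u\times S).
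\]
The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Vectors are columns, and $\bone=(1,\dots,1)^\top$.

The model is called \emph{stable} if $Z$ has an invariant probability $\mu$ and the law of $Z_t$ converges to $\mu$ in total variation for every initial law. Then $\mu$ is unique, and $(V,J)$ is strictly stationary when started from it. The model is called \emph{unstable} if $V_t\to\infty$ in probability for every initial law. Then $V$ has no strictly stationary version.

\subsection{Criteria for stability and instability}

\begin{lemma}\label{lem-access}
\begin{enumerate}
\item[(i)] The chain $(Z_n)_{n\ge0}$ is irreducible and aperiodic, and every $B_R$ is a small set for it.
\item[(ii)] For every $z$ and $r$ we have $\PP_z(X_1>r)>0$. For every $z$ and $(i,j)\in E^\circ$ there are $c,C$ such that
\[
\PP_z(2X_1+C\ge r)\ge cF^{ij}(W>r),\qquad r\ge1 .
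\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $j$ with $F^{jj}\ne0$, a point $(x_0,y_0)\ne0$ of its support, a small neighborhood $O$ of this point, and $0<\epsilon<\inf_O(|x|+y)$. Write $b=b_j$ and $d=d_j$, and start from $J_0=j$, $V_0=v\le v_1$.

Consider the event that there is no proposal in $[0,t]$, that $N^{jj}$ has a point $(s,x,y)\in[t-1,t]\times O$, and that its other points up to time $t$ satisfy $\sum(|x|+y)\le\epsilon$. It has positive probability. Conditionally on it, by the Mecke formula, $s$ is uniform and independent of $(x,y)$ and of the other points. Regard $V_t$ as a function $\Theta(s)$ of $s$ alone. In case (C),
\[
\Theta(s)=e^{-\xi_t}\Big(e^{-x}v+e^{-x}b\int_0^se^{\xi_r}\dd r+b\int_s^te^{\xi_r}\dd r\Big),
\]
where $\xi$ is determined by the other points and $|\xi_r-d\cdot r|\le\epsilon$. In case (B), $\Theta(s)$ is $ve^{-dt}+ye^{-d(t-s)}$ plus a constant in $[0,\epsilon]$. In both cases $\Theta$ is Lipschitz with a deterministic constant.

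As $t\to\infty$, $\epsilon\to0$ and $O$ shrinks, the pair $(\Theta(t-1),\Theta(t))$ converges uniformly to
\[
\tfrac bd\big(1+(e^{-x_0}-1)e^{-d},\,e^{-x_0}\big)\quad\text{in case (C)},\qquad (y_0e^{-d},\,y_0)\quad\text{in case (B)}.
\]
The two coordinates differ. So we can fix $\epsilon$, $O$ and an interval $I_0$ of positive length, all independent of $v_1$, such that $\Theta([t-1,t])\supset I_0$ for $t\ge t(v_1)$. A Lipschitz map increases Lebesgue measure by at most its Lipschitz constant. Hence the law of $(V_t,J_t)$ dominates a multiple of Lebesgue measure on $I_0\times\{j\}$, uniformly in $v\le v_1$.

Finally, guide $J$ to $j$ during $[0,1]$ and use \eqref{eq-sandwich}. For large $v_1$ this bounds $\PP_z(J_1=j,V_1\le v_1)$ away from zero on $B_R$. Thus $P_n(z,\cdot)\ge c_{n,R}\,\nu_0$ for all $z\in B_R$ and $n\ge n(R)$, with one non-zero measure $\nu_0$. This implies (i).

(ii) Guide $J$ to $i$ during $[0,\frac12]$. If $i\ne j$, require that the only proposal in $(\frac12,1]$ is a forced point of $N^{ij}$ in $(\frac34,1]$ with $W>r$. If $i=j$, require that there is no proposal in $(\frac12,1]$ and that $N^{ii}$ has a point in $(\frac34,1]$ with $W>r$. The probability of this event is at least $cF^{ij}(W>r)$.

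In case (C), just before this point $V$ is at least $b_i(1-e^{-d_i/4})/d_i>0$. Just after it, $X$ is therefore at least $\max\{x^--C,\log(1+ye^{-x})\}\ge W/2-C$. In case (B) the same holds because $x^-=0$. Until time $1$, the process $X$ then decreases by at most $\max_k d_k$. This proves the inequality.

For the first claim, guide $J$ to a regime $j$ with $F^{jj}\ne0$ during $[0,\frac12]$ and keep it there. Then require sufficiently many points of $N^{jj}$ in $(\frac34,1]\times O$.
\end{proof}

We use three facts from \cite{MT} about an irreducible aperiodic chain with kernel $P$. It has at most one invariant probability. If $Pf\le f-c+C1_B$ for a finite $f\ge0$ that is bounded on a small set $B$, then there is an invariant probability, and the chain converges to it in total variation from every initial law (Thms.~11.3.4 and 13.3.3). If there is no invariant probability, then $P^n(z,B)\to0$ for every small set $B$ and $z\in B$ (Chapter~18).

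\begin{lemma}\label{lem-crit}
\begin{enumerate}
\item[(i)] Let $f\ge0$ and $P_1f$ be locally bounded, and let $P_1f\le f-c$ outside some $B_R$. Then the model is stable. In particular, it is stable if $\cA f\le-c+C1_{B_R}$ for some $f$ that is bounded below.
\item[(ii)] If $\mu$ is an invariant probability, then $\int_{B_R}\EE_z[T^w_R(Z_1)]\,\mu(\mathrm{d}z)\le\mu(w)$ for all $R$ and $w\ge0$.
\item[(iii)] If there is no invariant probability, the model is unstable. In particular, it is unstable if $\EE_z[T^1_R(Z_1)]=\infty$ for all $z$ and all large $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu$ is invariant for $P_1$, then so is $\mu P_t$, and uniqueness gives $\mu P_t=\mu$. So $P_1$ and $(P_t)$ have the same invariant probabilities.

(i) The first claim follows from the facts above, since the total variation distance to $\mu$ is non-increasing in $t$. For the second we may assume $f\ge0$. Localization, Fatou's lemma and \eqref{eq-sandwich} give $P_1f(u,i)\le f(u,i)-c+C\,\PP(D_1\ge u-R)$, and the last term vanishes as $u\to\infty$.

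(ii) This is a form of Kac's inequality. Let $\sigma=\min\{n\ge1:Z_n\in B_R\}$ and $\chi(z)=\EE_z\int_0^1w(X_t)\dd t$. Decompose according to the last visit of the chain to $B_R$ up to time $m$ and use stationarity. This gives
\[
\mu(w)=\EE_\mu[\chi(Z_m)]\ge\sum_{n=0}^m\EE_\mu\big[\chi(Z_n);\,Z_0\in B_R,\,\sigma>n\big].
\]
As $m\to\infty$, the right side tends to $\int_{B_R}\EE_z[\int_0^\sigma w(X_t)\dd t]\,\mu(\mathrm{d}z)$. Since $\sigma\ge\inf\{t\ge1:Z_t\in B_R\}$, the claim follows.

(iii) We have $X_n\to\infty$ in probability, and \eqref{eq-sandwich} extends this to real times. The last claim follows from (ii) with $w=1$.
\end{proof}

\section{A COGARCH model in a responsive environment}\label{S-cog}

\subsection*{Definition of the model}

\begin{definition}
Let $L$ be a L\'evy process with L\'evy measure $\nu_L\neq0$. Let $\beta(i)>0$, $\lambda(i)\ge0$ and $0<\delta(i)<1$, with $\lambda(j)>0$ for at least one $j$. Fix a switching rule and shock distributions $F^{ij}$, $(i,j)\in E$. The \emph{MSCOGARCH model with feedback} is the process $(V,J)$ of case (C) with $b_i=\beta(i)$ and $d_i=-\log\delta(i)$, where $N^{ii}$ consists of the points
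\[
\Big(t,\,-\log\Big(1+\frac{\lambda(i)}{\delta(i)}(\Delta L_t)^2\Big),\,0\Big),\qquad \lambda(i)\Delta L_t\ne0 .
\]
Its price process is $G_t=\int_{(0,t]}\sqrt{V_{s-}}\dd L_s$.
\end{definition}

Constant rules give exactly the models of \cite[Thm.~3.5]{B}. If the model is stable and is started from $\mu$, the law of $(V_{t+\cdot},L_{t+\cdot}-L_t)$ does not depend on $t$. Thus $G$ has stationary increments.

\subsection*{Stationarity without moment assumptions}

Following Erickson \cite{E} and Goldie and Maller \cite{GM}, we compare the upward jumps with the truncated mean of the downward jumps. Put
\begin{equation}\label{eq-H}
A(r)=1+\sum_{(i,j)\in E}\int(x^+\wedge r)\dd F^{ij},\qquad H(r)=\frac r{A(r)},\qquad r\ge0,
\end{equation}
and
\[
I=\int_{|z|>1}H(\log|z|)\,\nu_L(\mathrm{d}z)+\sum_{(i,j)\in E}\int\Big(H(x^-)+H\big((\log y-x)^+\big)\Big)\dd F^{ij}.
\]
Since $A$ is concave and non-decreasing, $H$ is non-decreasing and subadditive, and $H(r)\le r$. As some $\lambda(j)$ is positive, it follows that
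\begin{equation}\label{eq-I}
I<\infty\quad\Longleftrightarrow\quad\int H(W)\dd F^{ij}<\infty\ \text{ for all }(i,j)\in E^\circ .
\end{equation}
If $I<\infty$ and $A(\infty)<\infty$, then $\int\omega\dd F^{ij}<\infty$ on $E^\circ$. In this case we define, for $\bQ\in\cQ$,
\[
m_i(\bQ)=d_i+\sum_jr_{ij}\int x\dd F^{ij},\qquad \kappa(\bQ)=\bpi(\bQ)^\top\bfm(\bQ).
\]
In terms of the original parameters,
\[
\kappa(\bQ)=\sum_i\pi_i\Big(-\log\delta(i)-\int\log\Big(1+\frac{\lambda(i)}{\delta(i)}z^2\Big)\nu_L(\mathrm{d}z)+\sum_{j\ne i}q_{ij}\int x\dd F^{ij}\Big),
\]
which is the constant $\kappa_\xi$ of \cite{B}. Finally, let $\cQ(v_0)$ be the compact set of all $\bQ\in\cQ$ such that, for each $i$, the $i$th row of $\bQ$ lies in the closure of the set of $i$th rows of $\bQ(v)$, $v\ge v_0$.

\begin{theorem}\label{thm-main}
Consider the MSCOGARCH model with an arbitrary switching rule.
\begin{enumerate}
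\item[(a)] If $I=\infty$, the model is unstable.
\item[(b)] If $I<\infty$ and $A(\infty)=\infty$, the model is stable.
\item[(c)] Let $I<\infty$ and $A(\infty)<\infty$. If $\kappa>0$ on $\cQ(v_0)$ for some $v_0$, the model is stable. If $\kappa\le0$ on $\cQ(v_0)$ for some $v_0$, it is unstable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Only proposals contribute jumps to $D$. Hence, for $r>0$,
\[
\PP(D_t\ge r)\le\frac{\EE[D_t\wedge r]}r\le\frac{Ct}{H(r)} .
\]
Take $r=u-R$ and $t=H(r)/(2C)$. By \eqref{eq-sandwich} we get $\PP_{(u,i)}(\tau_R>t)\ge\frac12$, so that $T^1_R(u,i)\ge cH((u-R)^+)$. If $I=\infty$, then \eqref{eq-I} and Lemma \ref{lem-access}(ii) give $\EE_z[H(2X_1+C)]=\infty$ for every $z$. By subadditivity, $\EE_z[H((X_1-R)^+)]=\infty$ for every $R$. Now apply Lemma \ref{lem-crit}(iii).

(b) Let $Y_1,Y_2,\dots$ be independent, each distributed as $x^+$ under $|E|^{-1}\sum_{E}F^{ij}$. They have infinite mean. Our Lyapunov function is their renewal function $U(r)=\sum_{n\ge0}\PP(Y_1+\dots+Y_n\le r)$. It satisfies $U(r)\le2r/\EE[Y_1\wedge r]$ by \cite[Lemma~1]{E}, and so $U\le C(1+H)$. By subadditivity and Blackwell's theorem \cite[Ch.~XI.1]{F},
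\begin{equation}\label{eq-renewal}
U(r+s)-U(r)\le U(s),\qquad \lim_{r\to\infty}\big(U(r+s)-U(r)\big)=0,\qquad s\ge0 .
\end{equation}
The renewal equation gives
\begin{equation}\label{eq-reneq}
\EE\big[U((u-Y_1)^+)\big]-U(u)=-1+U(0)\PP(Y_1>u)\to-1,\qquad u\to\infty .
\end{equation}

Start from $(u,i)$. For each $e\in E$ fix a path from $i$ whose last edge is $e$, and let $\Omega_e$ be the event that $J$ is guided along it during $[0,1]$. These events are disjoint and do not depend on $u$. On $\Omega_e$ let $Y$ be the value of $x^+$ at the last proposal in $[0,1]$. Put $Y=0$ off $\bigcup_e\Omega_e$. Apply the third relation in \eqref{eq-jump} to this proposal, and \eqref{eq-sandwich} before and after it. This yields
\[
X_1\le(u-Y)^++\Gamma,\qquad\Gamma:=\Gamma_1+\log2 .
\]
By \eqref{eq-I} and the subadditivity of $H$ we have $\EE[H(\Gamma)]<\infty$, and hence $\EE[U(\Gamma)]<\infty$. In particular $P_1U$ is locally bounded. By \eqref{eq-renewal} and dominated convergence,
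\[
\EE_{(u,i)}[U(X_1)]\le\EE\big[U((u-Y)^+)\big]+o(1),\qquad u\to\infty .
\]
Since the $\Omega_e$ are independent of the shocks,
\[
\EE\big[U((u-Y)^+)\big]-U(u)=\sum_{e\in E}\PP(\Omega_e)\int\big(U((u-x^+)^+)-U(u)\big)\dd F^e .
\]
All integrands are non-positive. By \eqref{eq-reneq}, the upper limit of the sum is at most $-|E|\min_e\PP(\Omega_e)<0$. So Lemma \ref{lem-crit}(i) applies.

(c) We first construct a corrector by the policy improvement argument of Howard \cite{Ho}. Let $\bQ_0$ minimize $\kappa$ on $\cQ(v_0)$, with value $\underline\kappa$. Choose $\bg$ with $\bfm(\bQ_0)-\bQ_0\bg=\underline\kappa\bone$. Given $\bQ\in\cQ(v_0)$ and $i$, replace the $i$th row of $\bQ_0$ by that of $\bQ$. The resulting matrix $\bQ_1$ lies in $\cQ(v_0)$. As $m_k$ depends only on the $k$th row,
\[
\underline\kappa\le\kappa(\bQ_1)=\bpi(\bQ_1)^\top\big(\bfm(\bQ_1)-\bQ_1\bg\big)=\underline\kappa+\pi_i(\bQ_1)\big(m_i(\bQ)-(\bQ\bg)_i-\underline\kappa\big).
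\]
Thus $m_i(\bQ)-(\bQ\bg)_i\ge\underline\kappa$ for all $i$ and all $\bQ\in\cQ(v_0)$. Put $f(u,i)=u+g_i$ and $v=e^u-1$. Then $\cA f$ is bounded, and \eqref{eq-jump} and dominated convergence give
\[
\cA f(u,i)=-m_i(\bQ(v))+(\bQ(v)\bg)_i+o(1)\le-\underline\kappa+o(1),\qquad u\to\infty .
\]
If $\underline\kappa>0$, the model is stable by Lemma \ref{lem-crit}(i).

Now let $\kappa\le0$ on $\cQ(v_0)$. The same argument with a maximizer gives $\bg$ with $m_i(\bQ)-(\bQ\bg)_i\le0$ on $\cQ(v_0)$. Put $f=\log^+v+g_i$, and take $R$ with $e^R-1>v_0\vee1$. Outside $B_R$, the velocity of $\log v$ is at least $-d_i$, and a point $(x,y)$ changes $\log^+v$ by an amount in $[-x,W]$. Therefore $\cA f\ge0$ outside $B_R$.

Suppose that $\EE_z[\tau_R]<\infty$ for some $z\notin B_R$. Since $\int\omega\dd F^{ij}<\infty$, the local martingale part of $f(Z)$, stopped at $\tau_R$, has integrable total variation. Hence $f(z)\le\EE_z[f(Z_{\tau_R})]\le\sup_{B_R}f$. It follows that $T^1_R(u,i)=\infty$ for all large $u$. Lemmas \ref{lem-access}(ii) and \ref{lem-crit}(iii) complete the proof.
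\end{proof}

\begin{corollary}\label{cor-const}
Suppose that $\bQ(v)=\bQ$ for all large $v$. Then $V$ has a strictly stationary version if and only if
\[
I<\infty,\qquad\text{and}\qquad A(\infty)=\infty\ \text{ or }\ \kappa(\bQ)>0 .
\]
In this case the model is stable, and otherwise it is unstable. The same holds if only $\bQ(v)\to\bQ$, except possibly when $I<\infty$, $A(\infty)<\infty$ and $\kappa(\bQ)=0$.
\end{corollary}

\begin{proof}
In the first case $\cQ(v_0)=\{\bQ\}$ for large $v_0$. In the second case $\cQ(v_0)$ shrinks to $\{\bQ\}$, and $\kappa$ is continuous.
\end{proof}

\begin{remark}
The corollary contains \cite[Thm.~3.5]{B}. The hypothesis $\kappa_\xi>0$ there requires that $\int_{|z|>1}\log|z|\,\nu_L(\mathrm{d}z)$ and all $\int x^-\dd F^{ij}$ are finite. The condition on a cycle implies $\int(\log y-x)^+\dd F^{ij}<\infty$, because a cycle uses any given edge with positive probability. Hence $I<\infty$.

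These hypotheses are not necessary. Suppose that $\sum_EF^{ij}(x>r)\asymp r^{-s}$ for large $r$, where $0<s<1$. Then $H(r)\asymp r^s$ for large $r$. For every switching rule, the model is stable exactly if $\log^+|z|$, $x^-$ and $(\log y-x)^+$ have finite moments of order $s$. This allows $\int_{|z|>1}\log|z|\,\nu_L(\mathrm{d}z)=\infty$, in which case $\kappa_\xi$ is undefined.
\end{remark}

\subsection*{Stationarity and tails in the critical case}

We turn to rules with $\kappa(\bQ(v))\to0$. Throughout this subsection we assume:
\begin{itemize}
\item[(M)] For some $\epsilon>0$, we have $\int_{|z|>1}|z|^\epsilon\nu_L(\mathrm{d}z)<\infty$ and $\int(e^{\epsilon|x|}+y^\epsilon)\dd F^{ij}<\infty$ for all $(i,j)\in E$.
\end{itemize}
Then we can fix $a\in(0,1]$ with $\int\omega e^{5a\omega}\dd F^{ij}<\infty$ on $E^\circ$. For $|\theta|<5a$ define the matrix $\bPsi=\bPsi(\bQ,\theta)$ by
\[
(\bPsi\mathbf{k})_i=-\theta d_ik_i+\sum_jr_{ij}\int(e^{-\theta x}k_j-k_i)\dd F^{ij},\qquad\mathbf{k}\in\RR^N .
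\]
This is the transpose of the matrix exponent $\bPsi_\xi(-\theta)$ in \cite{B}. By the Perron--Frobenius theorem, its eigenvalue $\Lambda$ of largest real part is real and simple, with positive right and left eigenvectors $\bh$ and $\bl$. We normalize them by $h_1=1$ and $\bl^\top\bh=1$. All three are analytic in $(\bQ,\theta)$, and at $\theta=0$ they equal $0$, $\bone$ and $\bpi$. Therefore
\[
M=\Lambda/\theta,\qquad\bg=(\bh-\bone)/\theta,\qquad\bpsi=\bPsi\bone/\theta
\]
extend analytically to $\theta=0$, and
\begin{equation}\label{eq-eigen}
\bpsi+\bPsi\bg=M\bh .
\end{equation}
At $\theta=0$ we have $\bpsi=-\bfm$. Hence $M(\bQ,0)=-\kappa(\bQ)$, and $\bg^\circ:=\bg(\bQ,0)$ is the solution of $\bQ\bg^\circ=\bfm-\kappa\bone$ with $g_1^\circ=0$.

Subscripts $\theta$ will denote partial derivatives. Differentiating \eqref{eq-eigen} and multiplying by $\bpi^\top$ gives
\[
M_\theta(\bQ,0)=\sum_i\pi_i\Big(\sum_jr_{ij}\int\big(\tfrac12x^2-xg^\circ_j\big)\dd F^{ij}-(d_i-\kappa)g^\circ_i\Big).
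\]
Since $\sum_{i,j}\pi_iq_{ij}(g_j^\circ-g_i^\circ)^2=-2\sum_i\pi_ig_i^\circ(m_i-\kappa)$, this equals $\sigma^2(\bQ)/2$, where
\[
\sigma^2(\bQ):=\sum_{(i,j)\in E^\circ}\pi_ir_{ij}\int(g^\circ_j-g^\circ_i-x)^2\dd F^{ij}.
\]
We have $\sigma^2>0$ because some $F^{jj}$ is non-zero.

By compactness and the implicit function theorem, there is $\kappa_0>0$ with the following properties. For $\bQ$ in $\cN=\{\bQ\in\cQ:|\kappa(\bQ)|\le\kappa_0\}$, the function $M(\bQ,\cdot)$ has a unique zero $\theta(\bQ)$ in a fixed neighborhood of $0$ contained in $[-a,a]$. This \emph{Cram\'er root} is smooth on a neighborhood of $\cN$, and
\begin{equation}\label{eq-root}
\theta(\bQ)=\frac{2\kappa(\bQ)}{\sigma^2(\bQ)}+O\big(\kappa(\bQ)^2\big),\qquad 0<c_1\le M_\theta h_i\le c_2\quad\text{at }(\bQ,\theta(\bQ)).
\end{equation}

Now let $u\mapsto\tQ(u)$ be a $C^2$ path in $\cN$. Put $\theta(u)=\theta(\tQ(u))$, evaluate all other quantities at $(\tQ(u),\theta(u))$, and let a prime denote the total derivative in $u$. We define
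\begin{equation}\label{eq-vartheta}
\bn=\tfrac12\theta'\,(\bpsi_{\theta\theta}+\bPsi_{\theta\theta}\bg)+\bPsi_\theta\bg',\qquad
\eta=-\frac{\bl^\top\bn}{M_\theta},\qquad \vartheta=\theta+\eta .
\end{equation}
The correction $\eta$ is linear in $\tQ'$, so $\int\eta\dd u$ is a line integral along the path. Theorem \ref{thm-crit} below shows that stability is decided by the integrability of $\exp(-\int\vartheta)$. First we construct the test functions for its proof, by an expansion of WKB type.

Put $\be=\bpsi_\theta+\bPsi_\theta\bg$. Since $M=0$ along the path, \eqref{eq-eigen} gives
\begin{equation}\label{eq-lin}
\bpsi+\bPsi\bg=0,\qquad \be+\bPsi\bg_\theta=M_\theta\bh .
\end{equation}
Thus $\bl^\top\be=M_\theta$ and $\bl^\top(\bn+\eta\be)=0$. It follows that $\bzeta:=-(\bPsi+\bh\bl^\top)^{-1}(\bn+\eta\be)$ satisfies
\begin{equation}\label{eq-zeta}
\bn+\eta\be+\bPsi\bzeta=0 .
\end{equation}

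\begin{lemma}\label{lem-key}
Let $\tQ:\RR_+\to\cN$ be $C^2$ and $\alpha:\RR_+\to\RR$ be $C^1$. Let $\ell:\RR_+\to(0,1]$ satisfy
\[
|\tQ'|^2+|\tQ''|+\alpha^2+|\alpha'|\le\ell,\qquad \ell(u+s)\le e^{a|s|}\ell(u).
\]
Assume that $\rho:=\vartheta+\alpha$ satisfies $|\rho|\le a$, and let $\varphi>0$ solve $\varphi'=\rho\varphi$. Put
\[
\widehat\bg=\bg+\bzeta+\alpha\bg_\theta,\qquad f(u,i)=\int_0^u\varphi(s)\dd s+\varphi(u)\widehat g_i(u).
\]
There is a constant $C_0\ge1$, independent of $\tQ,\alpha,\ell$ and $\varphi$, such that $|\widehat g_i|\le C_0$ and $|\cA f|\le C_0\varphi$ everywhere, and
\[
\Big|\frac{\cA f(u,i)}{\varphi(u)}-\alpha M_\theta h_i\Big|\le C_0\,\ell(u)
\]
at every $u\ge1$ with $|\bQ(e^u-1)-\tQ(u)|+e^{-au}\le\ell(u)$.
\end{lemma}

\begin{proof}
The quantities $\theta',\bg',\eta,\bzeta$ are linear in $\tQ'$, with coefficients that are smooth in $\tQ$. So they are $O(\sqrt\ell)$, and their derivatives are $O(\ell)$. It follows that
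\[
\widehat\bg=O(1),\qquad \rho'=\theta'+O(\ell),\qquad\widehat\bg'=\bg'+O(\ell).
\]
In particular $|f'|\le C\varphi$. Since $\varphi(u+s)\le e^{a|s|}\varphi(u)$ and $|\Delta_u|\le\omega$, we get $|\cA f|\le C\varphi$.

Fix $u$, and let functions without argument be evaluated at $u$. For $s\ge-u$, write $O_k$ for a term bounded by $C\ell(u)e^{ka|s|}$ times a fixed polynomial in $|s|$. Integrating the relations above gives
\[
\rho(u+s)=\rho+s\theta'+O_1,\qquad\widehat\bg(u+s)=\widehat\bg+s\bg'+O_1,\qquad\widehat\bg'(u+s)=\bg'+O_1 .
\]
The increments of $\rho$ and $\widehat\bg$ between $u$ and $u+s$ are at most $C\sqrt{\ell}\,|s|e^{a|s|/2}$, so the product of two of them is $O_1$. The integral $\int_0^s(\rho(u+t)-\rho)\dd t$ equals $\frac12\theta's^2+O_1$, its modulus is at most $2a|s|$, and its square is $O_1$. Hence
\[
\frac{\varphi(u+s)}{\varphi(u)}=e^{\rho s}\big(1+\tfrac12\theta's^2\big)+O_4 .
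\]
We compare the two functions
\begin{align*}
f^1(s,j)&=\frac1{\varphi(u)}\Big(f(u+s,j)-\int_0^u\varphi(t)\dd t\Big),\\
f^0(s,j)&=\int_0^se^{\rho t}\big(1+\tfrac12\theta't^2\big)\dd t+e^{\rho s}\Big(\big(1+\tfrac12\theta's^2\big)\widehat g_j+sg_j'\Big).
\end{align*}
They agree at $s=0$. By the expansions above,
\begin{align*}
\partial_sf^1(s,j)&=\frac{\varphi(u+s)}{\varphi(u)}\big(1+\rho(u+s)\widehat g_j(u+s)+\widehat g_j'(u+s)\big)\\
&=e^{\rho s}\Big((1+\rho\widehat g_j)\big(1+\tfrac12\theta's^2\big)+s(\theta'\widehat g_j+\rho g_j')+g_j'\Big)+O_4
=\partial_sf^0(s,j)+O_4 .
\end{align*}
Thus $|f^1-f^0|\le C\ell|s|e^{5a|s|}$. Also $|\partial_sf^0|\le Ce^{2a|s|}$.

By \eqref{eq-Delta}, $\Delta_u+x=\log(1+e^{-u}(e^x+y-1))$, and $e^x+y\in[e^{-\omega},e^\omega]$. For $u\ge1$, the number $|\Delta_u+x|$ is therefore at most $\omega$ and at most $2e^{-u}\omega e^\omega$. Interpolating between these bounds,
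\[
|\Delta_u+x|\le2\omega e^{a\omega}e^{-au}.
\]

In the formula for $\cA f(u,i)/\varphi(u)$ we now replace $f^1$ by $f^0$, then $\Delta_u$ by $-x$, then the velocity by $-d_i$, and finally $\bQ(e^u-1)$ by $\tQ(u)$. By the preceding estimates and the choice of $a$, each step costs $O(\ell)$. What remains is
\[
-d_i\,\partial_sf^0(0,i)+\sum_j\widetilde r_{ij}\int\big(f^0(-x,j)-f^0(0,i)\big)\dd F^{ij},
\]
where $\widetilde r_{ij}$ belongs to $\tQ(u)$. This linear operation maps $e^{\rho s}k_j$ to $\bPsi(\tQ,\rho)\mathbf{k}$ and $\int_0^se^{\rho t}\dd t$ to $\bpsi(\tQ,\rho)$, and it commutes with differentiation in $\rho$. So the last display is the $i$th entry of
\[
\bpsi+\bPsi\widehat\bg+\tfrac12\theta'(\bpsi_{\theta\theta}+\bPsi_{\theta\theta}\widehat\bg)+\bPsi_\theta\bg',
\]
with $\bpsi$, $\bPsi$ and their derivatives taken at $(\tQ,\rho)$. The differences $\rho-\theta=\eta+\alpha$ and $\widehat\bg-\bg=\bzeta+\alpha\bg_\theta$ are $O(\sqrt\ell)$. Expanding around $(\theta,\bg)$, this vector becomes
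\[
(\bpsi+\bPsi\bg)+(\eta+\alpha)\be+\bPsi(\bzeta+\alpha\bg_\theta)+\bn+O(\ell).
\]
By \eqref{eq-lin} and \eqref{eq-zeta}, it equals $\alpha M_\theta\bh+O(\ell)$.
\end{proof}

Our regularity condition on the switching rule is the following.
\begin{itemize}
\item[(R)] There is a $C^2$ path $\tQ:\RR_+\to\cQ$ with
\[
\sum_{n\ge0}\ \sup_{n\le u\le n+1}\Big(|\bQ(e^u-1)-\tQ(u)|+|\tQ'(u)|^2+|\tQ''(u)|\Big)<\infty .
\]
\end{itemize}

\begin{theorem}\label{thm-crit}
Assume (M), (R) and $\kappa(\bQ(v))\to0$ as $v\to\infty$. Choose $u_1$ such that $\tQ(u)\in\cN$ for $u\ge u_1$. With $\vartheta$ from \eqref{eq-vartheta}, put
\[
p(u)=\exp\Big(-\int_{u_1}^u\vartheta(s)\dd s\Big).
\]
The MSCOGARCH model is stable if $\int_{u_1}^\infty p(u)\dd u<\infty$, and unstable otherwise. In the stable case, the stationary squared volatility $V_\infty$ satisfies
\begin{equation}\label{eq-tail}
\PP\big(\log(1+V_\infty)>u\big)\asymp\int_u^\infty p(s)\dd s\qquad\text{for large }u .
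\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: choice of constants.} With $C_0$ from Lemma \ref{lem-key}, fix
\[
\gamma=\min\Big\{a,\ \frac1{5C_0+2},\ \frac{c_1}{8C_0}\Big\},\qquad K=\max\Big\{1,\frac{4C_0}{c_1}\Big\}.
\]
Take a smooth non-decreasing $\iota:\RR\to[-1,\infty)$ that is constant on $(-\infty,-1]$ and satisfies $\iota(s)=s$ on $\RR_+$. For an integer $u_0\ge u_1+1$, replace $\tQ(u)$ by $\tQ(u_0+\iota(u-u_0))$. The new path lies in $\cN$. So $\vartheta$ and $p$ are now defined on all of $\RR_+$, and on $[u_0,\infty)$ the function $p$ changes only by a constant factor. For the new path put
\begin{gather*}
o_n=\sup_{n\le u\le n+1}\Big(|\tQ'(u)|^2+|\tQ''(u)|+1_{\{n\ge u_0\}}\big(|\bQ(e^u-1)-\tQ(u)|+e^{-au}\big)\Big),\\
\varepsilon(u)=\sum_{n\ge0}\frac{2o_n}{\cosh(\gamma(u-n))}.
\end{gather*}
Then $\varepsilon$ is $C^1$ and integrable, $|\varepsilon'|\le\gamma\varepsilon$, and $\varepsilon(u)\ge o_{\lfloor u\rfloor}$. By (R) and \eqref{eq-root}, $\vartheta(u)\to0$ as $u\to\infty$. For the same reasons, $\sum_no_n$ and $\sup|\vartheta|$ tend to $0$ as $u_0\to\infty$. We fix $u_0$ so large that $|\vartheta|\le\gamma/8$ and $K\varepsilon\le\gamma/4$ on $\RR_+$.

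\emph{Step 2: test functions.} Call a $C^1$ function $w:\RR_+\to(0,1]$ a \emph{weight} if $|w'|\le\gamma w/8$. Put $\bar p_w(u)=\int_u^\infty pw$ and $\bar p=\bar p_1$. Below, the constants $c,C$ do not depend on $w$.

Let $w$ be a weight with $\bar p_w(0)<\infty$, and put $k=pw/\bar p_w$. From $|(\log pw)'|\le\gamma/4$ we get $\bar p_w\ge4pw/\gamma$. Thus $k\le\gamma/4$, and $|k'|=k\,|(\log pw)'+k|\le\gamma k$. Lemma \ref{lem-key} therefore applies with
\[
\alpha_\pm=\pm K\varepsilon-k,\qquad \ell=\varepsilon+2\gamma(K\varepsilon+k),\qquad
\varphi_\pm(u)=\frac{\bar p_w(u)}{p(u)}\exp\Big(\pm K\int_0^u\varepsilon\Big),
\]
and we have $|\rho_\pm|\le\gamma$. Call the resulting functions $f_\pm$. By the choice of $\gamma$ and $K$, we have $C_0\ell\le\frac12c_1(K\varepsilon+k)$. Also $k\varphi_\pm\asymp w$, since $\varepsilon$ is integrable. With \eqref{eq-root} we obtain, for $u\ge u_0$,
\begin{equation}\label{eq-drift}
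\cA f_-\le-\tfrac12c_1k\varphi_-\le-cw,\qquad \cA f_+\ge-2c_2k\varphi_+\ge-Cw .
\end{equation}

We need two more properties of $f=f_\pm$. Let $\Phi(u)=\int_0^u\varphi$. Since $|\varphi'|\le\gamma\varphi$, we have $|\varphi(u)-\varphi(R)|\le\gamma|\Phi(u)-\Phi(R)|$. Therefore
\begin{align*}
f(u,i)&\le\Phi(R)+C_0\varphi(R),&&u\le R,\\
f(u,i)&\ge\Phi(R)-C_0\varphi(R)+(1-C_0\gamma)\big(\Phi(u)-\Phi(R)\big),&&u\ge R .
\end{align*}
Taking $R=0$ shows that $f$ is bounded below. For $u\ge R+1/\gamma$ we have $\Phi(u)-\Phi(R)\ge\varphi(R)/(2\gamma)$. As $\gamma(5C_0+2)\le1$, this gives
\begin{equation}\label{eq-sep}
f(u,i)-\sup_{B_R}f\ge\varphi(R),\qquad u\ge R+1/\gamma .
\end{equation}

\emph{Step 3: sufficiency and an upper bound.} Let $\bar p(0)<\infty$. On $B_{u_0}$, both $w$ and $|\cA f_-|$ are at most $C\bar p_w(0)$. Together with \eqref{eq-drift}, this shows that for every weight
\[
\cA f_-\le-cw+C\bar p_w(0)1_{B_{u_0}} .
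\]
With $w=1$, Lemma \ref{lem-crit}(i) shows that the model is stable. For general $w$, localization gives $c\,\EE_z\int_0^tw(X_s)\dd s\le f_-(z)-\inf f_-+Ct\,\bar p_w(0)$. Divide by $t$ and let $t\to\infty$ to get
\begin{equation}\label{eq-upper}
\mu(w)\le C\bar p_w(0).
\end{equation}

\emph{Step 4: necessity and a lower bound.} Assume only that an invariant probability $\mu$ exists. Fix $R\ge u_0$ with $\mu(B_R)>0$, and put $\nu=\int_{B_R}P_1(z,\cdot)\mu(\mathrm{d}z)$. By Lemma \ref{lem-crit}(ii), $\tau_R<\infty$ almost surely for $\nu$-almost every starting point. By Lemma \ref{lem-access}(ii), $\nu$ charges $\{u\ge R+1/\gamma\}$.

Let $w$ be a weight with $|w'|\le\gamma w/16$. For $0<s\le\gamma/16$, the function $w_s(u)=w(u)e^{-su}$ is again a weight. Since $\vartheta\to0$, we have $\bar p_{w_s}(u)/p(u)=O(e^{-su})$ as $u\to\infty$. So the function $f_+$ belonging to $w_s$ is bounded. By optional stopping, \eqref{eq-drift} and \eqref{eq-sep}, for $\nu$-almost every $z=(u,i)$ with $u\ge R+1/\gamma$,
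\[
\frac{\bar p_{w_s}(R)}{p(R)}\le\varphi_+(R)\le f_+(z)-\EE_z[f_+(Z_{\tau_R})]\le C\,T_R^{w}(z).
\]
Integrate with respect to $\nu$, apply Lemma \ref{lem-crit}(ii), and let $s\downarrow0$. This yields
\begin{equation}\label{eq-lower}
\mu(w)\ge c\,\bar p_w(R).
\end{equation}
With $w=1$ we get $\bar p(0)<\infty$. So if $\bar p(0)=\infty$, the model is unstable by Lemma \ref{lem-crit}(iii).

\emph{Step 5: the tail.} Let the model be stable, and let $\bar\mu(u)=\mu(X>u)$ for $u\in\RR$. Put $\gamma_1=\gamma/16$. Since $\vartheta\to0$,
\begin{equation}\label{eq-slow}
\bar p(u)\le Ce^{\gamma_1(r-u)/2}\,\bar p(r),\qquad0\le u\le r .
\end{equation}
Let $Y$ have distribution function $1/(1+e^{-\gamma_1y})$, so that $\EE[e^{\gamma_1|Y|/2}]<\infty$. For $r\ge0$, the weight $w(u)=\PP(r+Y<u)$ satisfies $|w'|\le\gamma_1w$ and $\mu(w)=\EE[\bar\mu(r+Y)]$. By \eqref{eq-upper} and \eqref{eq-slow},
\[
\bar\mu(r)\le2\mu(w)\le C\,\EE\big[\bar p((r+Y)^+)\big]\le C\bar p(r).
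\]
This is the upper bound in \eqref{eq-tail}. With \eqref{eq-slow} it implies $\bar\mu(r+y)\le Ce^{\gamma_1|y|/2}\bar p(r)$ for all $y<0$. Hence, for $r\ge R$ and $s>0$, \eqref{eq-lower} gives
\[
c\,\bar p(r)\le\mu(w)\le\bar\mu(r-s)+C\bar p(r)\,\EE\big[e^{\gamma_1|Y|/2};\,Y<-s\big].
\]
For a large fixed $s$, the last term is at most half of the left side. One more use of \eqref{eq-slow} gives $\bar\mu(r-s)\ge c\,\bar p(r-s)$ for large $r$.
\end{proof}

The test takes a simpler form in two situations.

\begin{corollary}\label{cor-explicit}
Assume (M) and $\kappa(\bQ(v))\to0$.
\begin{enumerate}
\item[(i)] If the rates have bounded variation on $\RR_+$, then (R) holds, and in Theorem \ref{thm-crit} one may replace $\vartheta(u)$ by $\theta(\bQ(e^u-1))$, for $u_1$ large enough.
\item[(ii)] If (R) holds and $\int_0^\infty\kappa(\tQ(u))^2\dd u<\infty$, then one may replace $\vartheta$ by
\[
\vartheta^\circ=\frac2{\sigma^2}\Big(\kappa+\sum_j\Big(\pi_jd_j+\sum_i\pi_ir_{ij}\int x\dd F^{ij}\Big)(g_j^\circ)'\Big),
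\]
where all quantities are evaluated along $\tQ$.
\end{enumerate}
\end{corollary}

\begin{proof}
It suffices to show that $\int_{u_1}^u\vartheta$ changes by a bounded amount.

(i) Let $\tQ(u)$ be the average of $\bQ(e^{u+s}-1)$ against a smooth density in $s$ with support in $(0,1)$. On $[n,n+1]$, the functions $|\bQ(e^u-1)-\tQ(u)|$, $|\tQ'|$ and $|\tQ''|$ are bounded by a constant times the variation of $u\mapsto\bQ(e^u-1)$ on $[n,n+2]$. So (R) holds, and both $\eta$ and $\theta(\tQ(u))-\theta(\bQ(e^u-1))$ are integrable.

(ii) By \eqref{eq-root}, $\theta-2\kappa/\sigma^2$ is integrable. By the Cauchy--Schwarz inequality, so is $|\theta||\tQ'|$. The chain rule gives $\bg'=\bg_\theta\theta'+(\partial_{\bQ}\bg)\tQ'$. Therefore
\[
\eta=\chi(\tQ)\,\theta'-M_\theta^{-1}\bl^\top\bPsi_\theta(\partial_{\bQ}\bg)\tQ'
\]
for a smooth function $\chi$. The first term has a bounded primitive, by partial integration. Evaluating the coefficients of the second term at $(\tQ,0)$ instead of $(\tQ,\theta)$ costs $O(|\theta||\tQ'|)$. It then becomes $-2\sigma^{-2}\bpi^\top\bPsi_\theta(\tQ,0)(\bg^\circ)'$, which is the second part of $\vartheta^\circ$.
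\end{proof}

\begin{remark}
Rates of bounded variation converge. So, under (M), Corollaries \ref{cor-const} and \ref{cor-explicit}(i) decide stationarity for every rule of bounded variation, and in particular for all monotone rates. Suppose for instance that such a rule satisfies
\[
\bQ(v)=\bQ+O(1/\log v),\qquad \kappa(\bQ(v))=\kappa_1/\log v+O(1/\log^2v).
\]
Then the model is stable if and only if $2\kappa_1>\sigma^2(\bQ)$, in analogy with \cite[Thm.~2.6]{LW}. In that case $\PP(V_\infty>v)\asymp(\log v)^{1-2\kappa_1/\sigma^2(\bQ)}$.
\end{remark}

\subsection*{A special case in which every frozen model is unstable}

Let $N=3$ and $E=\{(1,2),(2,3),(3,1)\}$, and let all shocks be zero. Take $\lambda(1)=\lambda(2)=0$ and $\delta(1)=\delta(2)=1/e$, so that $m_1=m_2=1$. Choose $L$ satisfying (M), and choose the third regime such that $m_3=-1$. Put $s=\int x^2\dd F^{33}>0$. For $t_1,t_2>0$ let
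\[
q_{12}=1/t_1,\qquad q_{23}=1/t_2,\qquad q_{31}=1/(t_1+t_2).
\]
Then $\bpi$ is proportional to $(t_1,t_2,t_1+t_2)^\top$, and $\kappa=0$. By Corollary \ref{cor-const}, each of these constant rules is unstable.

Now let $t_1,t_2$ depend on $u=\log(1+v)$. We have $\bg^\circ=(0,t_1,t_1+t_2)^\top$, and hence
\[
\vartheta^\circ\dd u=-\frac2\Sigma\big(t_1\dd t_1+(t_1+t_2)\dd t_2\big),\qquad\Sigma=t_1^2+t_2^2+(t_1+t_2)^2+s(t_1+t_2).
\]
The exterior derivative of this form is $-2st_1\Sigma^{-2}\dd t_1\wedge\mathrm{d}t_2$. By Green's theorem, its integral around any clockwise circle in $(0,\infty)^2$ is positive. Consider the two rules
\[
(t_1,t_2)=\big(2+\cos((1+u)^{1/3}),\ 2\mp\sin((1+u)^{1/3})\big).
\]
Both satisfy (R), because $|\tQ'|^2+|\tQ''|=O(u^{-4/3})$. For some $c_0>0$ we get $\int_0^u\vartheta^\circ=\pm c_0u^{1/3}+O(1)$. By Corollary \ref{cor-explicit}(ii), the clockwise rule (upper sign) is stable, with
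\[
\PP(V_\infty>v)\asymp(\log v)^{2/3}\exp\big(-c_0(\log v)^{1/3}\big),
\]
whereas the counterclockwise rule is unstable. The two rules use the same intensity matrices, and $\kappa(\bQ(v))=0$ for all $v$ in both. So the term $\eta$ cannot be omitted from Theorem \ref{thm-crit}. Likewise, the set $\cQ(v_0)$ in Theorem \ref{thm-main}(c) cannot be replaced by $\{\bQ(v):v\ge v_0\}$.

\section{A Barndorff-Nielsen--Shephard model in a responsive environment}\label{S-bns}

\subsection*{Definition of the model}

\begin{definition}
Let $\lambda(i)>0$. Let $L^{(i)}$, $i\in S$, be independent driftless subordinators with L\'evy measures $\nu_{L^{(i)}}$, not all zero. Fix a switching rule and shock distributions $F^{ij}$ on $\RR_+^2$, $(i,j)\in E$. The squared volatility of the \emph{switching BNS model with feedback} is the process $V$ of case (B) with $d_i=\lambda(i)$, where $N^{ii}$ consists of the points $(t,0,\Delta L^{(i)}_{\lambda(i)t})$ with non-zero last entry.
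\end{definition}

\subsection*{Stationarity of the volatility process}

For constant rules, \cite[Thm.~4.7]{B} shows that logarithmic moments are sufficient for stationarity. The exact condition turns out to be the same for all rules.

\begin{theorem}\label{thm-bns}
Let $H$ be given by \eqref{eq-H}. For every switching rule, the switching BNS model is stable if
\[
\sum_{i\in S}\int_{(1,\infty)}H(\log z)\,\nu_{L^{(i)}}(\mathrm{d}z)+\sum_{(i,j)\in E}\int H\big((\log y-x)^+\big)\dd F^{ij}<\infty,
\]
and it is unstable otherwise.
\end{theorem}

\begin{proof}
The condition is equivalent to the right side of \eqref{eq-I}. The proof of Theorem \ref{thm-main} uses $I$ only through \eqref{eq-I}, and otherwise relies only on Section \ref{S-pre}. So it is valid in case (B). In the situation of part (c) we have $m_i(\bQ)\ge\lambda(i)$, because $x\ge0$ under all $F^{ij}$. Hence $\kappa>0$ on all of $\cQ$.
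\end{proof}

\section{Discussion and outlook}\label{S-end}

For the original MSCOGARCH model with some $\lambda(j)>0$, stationarity can be read off from $\nu_L$, the $F^{ij}$ and $\kappa_\xi$ in every case. For the switching BNS model, Theorem \ref{thm-bns} gives the answer under any switching rule. In the COGARCH model, the rule can matter only if $I<\infty$ and $A(\infty)<\infty$.

Within that case our classification is not complete. It leaves out the rules for which $\kappa$ takes both positive and non-positive values on every $\cQ(v_0)$, unless the assumptions of Theorem \ref{thm-crit} hold. Critical feedback without condition (M) is one such situation. Rates that tend to zero or to infinity with the volatility are not covered either. Finally, \eqref{eq-tail} gives only the order of the tail, and we have not determined its exact asymptotics.

\end{document}
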